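# A SHORT PROOF OF THE ORACLE INEQUALITY FOR PENALIZED DATA-SPLITTING

Claude

*Autonomous unpublished manuscript*

Wegkamp's risk bound for selecting a regression estimate on held-out data is derived by taking expectations in one pointwise inequality. The proof is self-contained, uses no tail probabilities and gives smaller constants. A misprinted constant in the original statement is corrected.

*AMS subject classifications.* Primary 62G08; secondary 60E15.

*Key words and phrases.* Data-splitting, hold-out, model selection, moment conditions, oracle inequality.

## 1. Introduction

Let $Y=\eta(X)+\varepsilon$, where $\eta$ is unknown and the error $\varepsilon$ has a finite moment of order $p>2$. Suppose that estimates $\widehat g_1,\widehat g_2,\dots$ of $\eta$ have been computed from part of a sample. The other $n$ observations are used to pick one of them, $\widehat g$, by least squares with penalties $\lambda_k$. Wegkamp [(2003), Theorem 2.1] showed that if all candidates lie within uniform distance $B$ of $\eta$, then for every $a>0$,

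$$
\mathbb E\|\widehat g-\eta\|^2\le(1+a)\inf_k\Big(\mathbb E\|\widehat g_k-\eta\|^2+\frac{\lambda_k}{n}\Big)+\frac{C(a,B)+\widetilde C(a,p)}{n}. \tag{1.1}
$$

The constants, recalled in Section 2, are explicit and free of $n$. Our purpose is to give a short proof of (1.1) with these constants.

Wegkamp's argument, which extends one of Barron (1991) for bounded responses, passes through five auxiliary results. It reduces the problem to two suprema and bounds each by summing and integrating tail probabilities. The tails of the first come from Rosenthal's inequality, as in Baraud (2000). The second is converted into a ratio-type empirical process, to which an exponential inequality of Einmahl and Mason (1996) is applied.

Blanchard and Massart (2006) give a short analysis of hold-out selection by Bernstein's inequality and a union bound. It concerns bounded losses and finitely many unpenalized candidates. Van der Vaart, Dudoit and van der Laan (2006) treat general losses and multi-fold schemes. Mitchell and van de Geer (2009) allow power tails, for finite unpenalized families. Under such tails their general remainder is of larger order than $1/n$, and their remainder of order $1/n$ is for a fixed design. We know of no later proof of (1.1) itself.

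When exponential moments exist, a familiar way to avoid tail bounds is to dominate a maximum by the logarithm of a sum of exponentials and apply Jensen's inequality; see Massart (2007). Bounds of this kind for processes with a negative quadratic drift appear in Liang, Rakhlin and Sridharan (2015). Here the device applies to the covariates but not to the errors.

From Wegkamp we keep the comparison of the risk with $1+a$ times the criterion, the equal sharing of $a$ and $\lambda_k$ between covariates and errors, and the completion of the square. The rest is simplified in three ways. First, the inequality $e^{-x}\le 1/(1+x)$ gives the required Laplace transform directly, so the ratio process and its deviation bound disappear. Second, Young's inequality produces the series $\sum_k(1+\lambda_k)^{1-p/2}$ pointwise, so no tail has to be estimated or integrated. Third, Rosenthal's inequality is not needed. A moment bound with a proof of a few lines suffices, and it is our only lemma.

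Section 2 contains the proof. It also shows that the numerical bound printed by Wegkamp for a constant $C_p$ lacks an exponent $p$, and that his statement is false for large $p$ without a correction. Section 3 reads off some variants from the same computation.

## 2. Main result

We observe

$$
Y_i=\eta(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
$$

where $X_1,\dots,X_N,\varepsilon_1,\dots,\varepsilon_N$ are independent, the $X_i\in\mathbb R^d$ have common law $P$, and for some $p>2$,

$$
\mathbb E\varepsilon_i=0,\qquad \mathbb E\varepsilon_i^2\le\sigma^2,\qquad \mathbb E|\varepsilon_i|^p\le\tau_p<\infty .
$$

The errors need not be identically distributed. Write $\|\cdot\|$ for the $L_2(P)$ norm.

A set $\mathcal J_n$ of $n$ indices is chosen independently of the data. The estimates $\widehat g_k$, $k\le K$, are arbitrary functions of the observations outside $\mathcal J_n$. Given numbers $\lambda_k\ge0$, let $\widehat g=\widehat g_{\widehat k}$, where $\widehat k$ is a measurable minimizer of

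$$
\sum_{j\in\mathcal J_n}\{Y_j-\widehat g_k(X_j)\}^2+\lambda_k .
$$

We allow $K=\infty$ when the minimum is attained; a bound containing a divergent series is void. Put

$$
\rho=\inf_{k}\Big(\mathbb E\|\widehat g_k-\eta\|^2+\frac{\lambda_k}{n}\Big),\qquad
M_p=\sup_{u_1^2+\dots+u_N^2\le1}\mathbb E\Big|\sum_{i=1}^N u_i\varepsilon_i\Big|^p .
$$

**THEOREM 2.1.** *If $\|\widehat g_k-\eta\|_\infty\le B$ for all $k$, then for every $a>0$,*

$$
\mathbb E\|\widehat g-\eta\|^2\le(1+a)\rho+\frac{D+\widetilde D}{n},
$$

*where*

$$
D=\frac{(2+a)B^2}{a}\log\sum_{k=1}^K\exp\Big\{-\frac{a(1+a)\lambda_k}{2(2+a)B^2}\Big\},
$$

$$
\widetilde D=\frac{1+a}{2}+M_p\,\frac{1+a}{p}\Big(\frac{4(1+a)}{a}\Big)^{p/2}\sum_{k=1}^K(1+\lambda_k)^{1-p/2}.
$$

*Moreover, $M_p\le(p-1)^{p/2}\tau_p$.*

Before proving the theorem, we check that it contains (1.1). Set $w_k=\exp\{-a(1+a)\lambda_k/(4(2+a)B^2)\}$. Wegkamp's constants are

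$$
C(a,B)=\frac{2(2+a)}{a}B^2\log^+\Big(4\sum_{k=1}^K w_k\Big),
$$

$$
\widetilde C(a,p)=\frac{1+a}{2}+C_p(\tau_p+\sigma^p)\frac{1+a}{p-2}\Big(\frac{4(1+a)}{a}\Big)^{p/2}\sum_{k=1}^K(1+\lambda_k)^{1-p/2}.
$$

The sum in $D$ is $\sum w_k^2\le(\sum w_k)^2$, so $D\le C(a,B)$. Comparing coefficients gives $\widetilde D\le\widetilde C(a,p)$, and hence (1.1), with

$$
C_p=(1-2/p)(p-1)^{p/2}. \tag{2.1}
$$

In Wegkamp's proof, $C_p$ is a constant for which Rosenthal's inequality

$$
\mathbb E\Big|\sum Z_i\Big|^p\le C_p\max\Big\{\sum\mathbb E|Z_i|^p,\ \Big(\sum\mathbb EZ_i^2\Big)^{p/2}\Big\}
$$

holds for all independent centered $Z_i$. Any such constant satisfies $M_p\le C_p(\tau_p+\sigma^p)$ by definition. Thus Theorem 2.1 also gives (1.1) with every Rosenthal constant, including the best one.

Wegkamp's statement adds that $C_p\le7.35p/\max(1,\log p)$. This quantity belongs to the version of Rosenthal's inequality for $L_p$ norms [Johnson, Schechtman and Zinn (1985)], so it should be raised to the power $p$. The constant (2.1) obeys the corrected bound for all $p>2$, because $\max(1,\log p)\le\sqrt p$. The next result shows that a correction is unavoidable. It is not used in the proof of Theorem 2.1.

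**THEOREM 2.2.** *Fix $p>2$, and let $Z$ be standard normal. If $C_p$ is such that (1.1) holds in every model above with $\|\widehat g_k-\eta\|_\infty<B$, then*

$$
C_p\ge\frac{p-2}{12}\Big(\frac p8\Big)^{p/2}\mathbb P\{Z>\sqrt p\}.
$$

For example, $\mathbb P\{Z>\sqrt{40}\}>10^{-10}$ forces $C_{40}>3\cdot10^4$, while the printed bound is below $80$. Since $\log\mathbb P\{Z>\sqrt p\}\sim-p/2$, the theorem also shows that the growth $C_p^{1/p}\asymp\sqrt p$ in (2.1) is optimal as $p\to\infty$.

**PROOF OF THEOREM 2.1.** Condition on $\mathcal J_n$ and on the observations outside it. Since $\mathbb E\inf\le\inf\mathbb E$, it suffices to treat nonrandom $f_k=\widehat g_k-\eta$. Write $A=1+a$ and

$$
r_k=n\|f_k\|^2,\qquad Q_k=\sum_{j\in\mathcal J_n}f_k^2(X_j),\qquad S_k=Q_k^{-1/2}\sum_{j\in\mathcal J_n}\varepsilon_jf_k(X_j),
$$

with $S_k=0$ if $Q_k=0$. Expanding the squares shows that $\widehat k$ minimizes

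$$
L_k=Q_k-2\sqrt{Q_k}\,S_k+\lambda_k,\qquad\text{and}\qquad \mathbb EL_k=r_k+\lambda_k .
$$

Let $t=a/(2B^2)$ and $s=t/(1+a/2)$. For $0\le z\le B^2$ we have $e^{-tz}\le1-tz/(1+tz)\le1-sz$, so by independence,

$$
\mathbb Ee^{-tQ_k}\le(1-sr_k/n)^n\le e^{-sr_k}. \tag{2.2}
$$

Conditioning on the covariates gives $\mathbb E|S_k|^p\le M_p$. Therefore $U_k=\exp(sr_k-tQ_k-sA\lambda_k/2)$ and $V_k=4AS_k^2/a$ satisfy

$$
\mathbb EU_k\le e^{-sA\lambda_k/2},\qquad \mathbb EV_k^{p/2}\le(4A/a)^{p/2}M_p. \tag{2.3}
$$

We now argue pointwise. Since $2A\sqrt{Q_k}\,S_k\le aQ_k/2+AV_k/2$,

$$
r_k\le AL_k+\frac1s\log U_k+\frac A2(V_k-\lambda_k). \tag{2.4}
$$

Young's inequality gives $x\le1+(2/p)x^{p/2}$ for $x\ge0$. At $x=V_k/(1+\lambda_k)$ this reads

$$
V_k-\lambda_k\le1+\frac2p\,V_k^{p/2}(1+\lambda_k)^{1-p/2}. \tag{2.5}
$$

Take $k=\widehat k$, and bound $U_{\widehat k}$ and the last term of (2.5) by their sums over all $k$. For any fixed $l$ we have $L_{\widehat k}\le L_l$, and so

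$$
r_{\widehat k}\le AL_l+\frac1s\log\sum_kU_k+\frac A2+\frac Ap\sum_kV_k^{p/2}(1+\lambda_k)^{1-p/2}. \tag{2.6}
$$

Take expectations, using Jensen's inequality for the logarithm and then (2.3). This gives $\mathbb Er_{\widehat k}\le A(r_l+\lambda_l)+D+\widetilde D$. Divide by $n$ and take the infimum over $l$. The bound on $M_p$ is Lemma 2.3 below. □

The lemma is a Marcinkiewicz–Zygmund inequality with the constant of Rio (2009). The identity in its proof is the one behind the zero-bias transformation of Goldstein and Reinert (1997), which Chen, Raič and Thành (2021) use to prove Rosenthal's inequality.

**LEMMA 2.3.** *If $\sum u_i^2\le1$ and $S=\sum u_i\varepsilon_i$, then $\mathbb E|S|^p\le(p-1)^{p/2}\tau_p$.*

**PROOF.** Let $\varphi(x)=x|x|^{p-2}$. Since $\varepsilon_i$ is centered and independent of $S-u_i\varepsilon_i$,

$$
\begin{aligned}
\mathbb E|S|^p&=\sum_iu_i\,\mathbb E\,\varepsilon_i\{\varphi(S)-\varphi(S-u_i\varepsilon_i)\}\\
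&=(p-1)\sum_iu_i^2\int_0^1\mathbb E\,\varepsilon_i^2|S-\theta u_i\varepsilon_i|^{p-2}\,d\theta .
\end{aligned}
$$

The variable $S-\theta u_i\varepsilon_i$ is a convex combination of $S$ and $\mathbb E(S\mid\varepsilon_j,\ j\ne i)$, so its $p$th absolute moment is at most $\mathbb E|S|^p<\infty$. Hölder's inequality now yields

$$
\mathbb E|S|^p\le(p-1)\,\tau_p^{2/p}\,(\mathbb E|S|^p)^{1-2/p},
$$

which is the claim. □

This completes the proof of (1.1). We turn to the lower bound on $C_p$.

**PROOF OF THEOREM 2.2.** Put $q=\mathbb P\{Z>\sqrt p\}$, $d=\lceil1/q\rceil$ and $K=d+1\le2/q$. Let $P$ be uniform on $\{-1,1\}^d$ and let $\eta=0$. Let $\varepsilon_i=\pm\sigma$ with equal probabilities, where $\sigma^2=2/p$. The candidates are

$$
\widehat g_k(x)=\sqrt{8/n}\;x_k\quad(k\le d),\qquad \widehat g_K=0 .
$$

Take $a=1$, $B=3/\sqrt n$, $\tau_p=2\sigma^p$ and $\lambda_k=1$ for all $k$.

Candidate $k\le d$ has a strictly smaller criterion than candidate $K$ exactly when

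$$
n^{-1/2}\sum_{j\in\mathcal J_n}(\varepsilon_j/\sigma)X_{jk}>\sqrt p .
$$

If this happens for some $k$, then $n\|\widehat g-\eta\|^2=8$. The $nd$ variables $(\varepsilon_j/\sigma)X_{jk}$ are independent random signs, so the central limit theorem gives

$$
\liminf_{n\to\infty}\,n\,\mathbb E\|\widehat g-\eta\|^2\ge8\{1-(1-q)^d\}\ge8(1-e^{-1})>5 .
$$

On the other side of (1.1), we have $n(1+a)\rho=2$, $C(1,B)\to0$ and

$$
\widetilde C(1,p)=1+\frac{12KC_p}{p-2}\Big(\frac8p\Big)^{p/2}.
$$

The last term must therefore exceed $2$, and $K\le2/q$ finishes the proof. □

## 3. Applications

Wegkamp (2003) accompanies (1.1) with three variants: his Theorem 2.2 on the empirical norm $\|f\|_n^2=n^{-1}\sum_{j\in\mathcal J_n}f^2(X_j)$, a relaxation of boundedness, and a refinement for Gaussian errors. Each is obtained by changing one step of the proof above.

**THEOREM 3.1.** *Let $a>0$.*

(i) *With no boundedness assumption,*

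$$
\mathbb E\|\widehat g-\eta\|_n^2\le(1+a)\rho+\frac{1+a}{n}\Big\{1+\frac{2M_p}{p}\Big(\frac{1+a}{a}\Big)^{p/2}\sum_{k=1}^K(1+\lambda_k)^{1-p/2}\Big\}.
$$

(ii) *Theorem 2.1 remains true if its uniform bound is replaced by $\int(\widehat g_k-\eta)^4\,dP\le B^2\|\widehat g_k-\eta\|^2<\infty$ for all $k$.*

(iii) *For $\mathcal N(0,\sigma^2)$ errors, $\widetilde D$ may be replaced in Theorem 2.1 by*

$$
\frac{4(1+a)^2\sigma^2}{a}\log\sum_{k=1}^K\exp\Big\{-\frac{a\lambda_k}{8(1+a)\sigma^2}\Big\}.
$$

Without penalties, $\widetilde D$ is linear in $K$. The same proof gives the better order $K^{2/p}$, which Mitchell and van de Geer (2009) obtained for a fixed design (Lemma 5.3 of their arXiv version).

**THEOREM 3.2.** *Under the conditions of Theorem 2.1, if $K<\infty$ and all $\lambda_k=0$, then*

$$
\mathbb E\|\widehat g-\eta\|^2\le(1+a)\rho+\frac{(2+a)B^2\log K+2(1+a)^2(p-1)(K\tau_p)^{2/p}}{an}.
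$$

**PROOF OF THEOREM 3.1.** We keep the conditioning and notation of the proof of Theorem 2.1.

For (i), completing the square gives

$$
Q_k-AL_k=2A\sqrt{Q_k}\,S_k-aQ_k-A\lambda_k\le A(V_k/4-\lambda_k).
$$

Apply (2.5) with $V_k/4$ in place of $V_k$, and conclude as in (2.6).

For (ii), note that $B$ entered only through (2.2). Let $T=f_k^2(X_j)$; we may assume $\mathbb ET>0$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\frac{tT}{1+tT}\ge\frac{t(\mathbb ET)^2}{\mathbb ET+t\,\mathbb ET^2}\ge s\,\mathbb ET,
$$

so (2.2) still holds.

For (iii), let $v=a/(4A^2\sigma^2)$ and $W_k=\exp\{v(2A\sqrt{Q_k}\,S_k-aQ_k/2-A\lambda_k/2)\}$. Given the covariates, $\sqrt{Q_k}\,S_k$ is $\mathcal N(0,\sigma^2Q_k)$, so $\mathbb EW_k=e^{-vA\lambda_k/2}$. Replace (2.4) by the identity

$$
r_k=AL_k+\frac1s\log U_k+\frac1v\log W_k,
$$

and treat $W_k$ in the same way as $U_k$. □

**PROOF OF THEOREM 3.2.** Start from (2.4), and in place of (2.5) use $V_{\widehat k}\le(\sum_kV_k^{p/2})^{2/p}$. By Jensen's inequality, (2.3) and Lemma 2.3,

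$$
\mathbb EV_{\widehat k}\le(4A/a)(p-1)(K\tau_p)^{2/p}.
$$

The logarithmic term contributes at most $s^{-1}\log K$. □

## REFERENCES

BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** 467–493.

BARRON, A. (1991). Complexity regularization with applications to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 561–576. Kluwer, Dordrecht.

BLANCHARD, G. and MASSART, P. (2006). Discussion: Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* **34** 2664–2671.

CHEN, L. H. Y., RAIČ, M. and THÀNH, L. V. (2021). On the error bound in the normal approximation for Jack measures. *Bernoulli* **27** 442–468. arXiv:1902.03476.

EINMAHL, U. and MASON, D. (1996). Some universal results on the behavior of increments of partial sums. *Ann. Probab.* **24** 1388–1407.

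GOLDSTEIN, L. and REINERT, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

JOHNSON, W. B., SCHECHTMAN, G. and ZINN, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* **13** 234–253.

LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.

MASSART, P. (2007). *Concentration Inequalities and Model Selection. Lecture Notes in Math.* **1896**. Springer, Berlin.

MITCHELL, C. and VAN DE GEER, S. (2009). General oracle inequalities for model selection. *Electron. J. Stat.* **3** 176–204. Earlier version: arXiv:0806.4140.

RIO, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

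VAN DER VAART, A. W., DUDOIT, S. and VAN DER LAAN, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* **24** 351–371.

WEGKAMP, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* **31** 252–273.
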